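# A Continued Fraction for the Gauss-Poisson Posterior and Its Sharp Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf X$ be a hidden Gauss-Poisson point process, finite or infinite, and let $\mathbf Y$ be obtained from it by thinning, displacement and the addition of Poisson clutter. Suppose that the detection probability is at most $b<1$. We express the posterior of $\mathbf X$ through a branched continued fraction. For data drawn from the model, the $r$th convergent has an expected relative error of at most $260\,b^r$ per observation, whatever the state space, the intensities and the sensor noise. The worst-case error over all such models is at least $b^r$, so the bound is sharp up to the numerical constant. The same rate holds in total variation for the posterior law and for its intensities, and it yields an exact simulation method. The results are applied to the update step of multi-target filters.

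**Key words.** PHD filter, Gauss-Poisson point process, hidden point process inference, data association, monomer-dimer model, decay of correlations

**AMS subject classifications.** 60G55, 62M30, 60G35, 82B44

## 1. Introduction

A multi-target sensor misses some targets, reports the others with noise, and adds false detections. For a Poisson prior on the targets, the posterior treats the observations one at a time. This is the basis of Mahler's Probability Hypothesis Density (PHD) filter [14]. When targets are correlated, one must also decide which observations belong together.

Singh, Vo, Baddeley and Zuyev [18] studied this problem for a finite Gauss-Poisson (GP) prior, in which targets occur singly or in pairs. Their Proposition 4.5 describes the posterior by sums over all partitions of the observations into singletons and pairs. Since these sums are too large to evaluate, they give two approximations, with errors $o(\beta)$ and $o(\beta^3)$ as a bound $\beta$ on the detection probability tends to zero. The first keeps only the partition with no pair, and the second keeps the partitions with at most one pair. At a fixed detection probability, however, the number of pairs grows in proportion to the size of the scene.

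Later work gave other derivations of such posteriors and covered other priors [3, 16, 19]. For a GP prior the combinatorial sum remains. It is the partition function of a monomer-dimer model [8], and ratios of such sums are continued fractions indexed by self-avoiding paths [7].

Bayati, Gamarnik, Katz, Nair and Tetali [1] showed that truncating these fractions gives an exponentially small error when the degrees and weights are bounded; see also [2]. There are extensions to bounded connective constant [17], to independent unbounded weights on graphs of bounded degree [11], and to bounded total weight at each vertex [5, 10]. None of these hypotheses covers the GP posterior. Its weights are dependent, the degrees are large in a dense scene, and the weight of a true pair is large in a sparse one.

The closest statistical result is due to Fan, Wee and Yang [6], whose partial matching model is a GP process of observations. They prove decay of correlations and local approximability on the line, with constants that depend on the model. They ask whether long-range correlations appear in higher dimensions.

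We show that the detection probability alone controls the truncation error, and we find the exact worst-case rate. Assume that this probability is at most $b<1$ and that the data are drawn from the model.

- We characterise the posterior for finite and infinite GP priors by a continued fraction. Its $r$th convergent has expected relative error at most $260\,b^r$ per observation. The resulting approximation of the posterior law obeys the same bound in total variation (Proposition 4.1). The case $r=1$ is the $o(\beta)$ rule of [18].
- For every $b$ and $r$, the supremum of the relative error over models is at least $b^r$. In the extremal examples, no interval narrower than the one between two consecutive convergents can be guaranteed from the same data (Proposition 4.4).
- We obtain the posterior intensities at the same rate, an exact simulation method, and a related bound for Poisson multi-Bernoulli priors (Corollaries 4.2 and 4.3, Proposition 5.2).

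The bounds on the association also apply to the partial matching model of [6] in every dimension. Here $r$ counts links between observations, and it corresponds to Euclidean distance when links have bounded length. Our subject is this rate of decay. We make no claim about worst-case running time, for which see [9, 21].

The continued fraction and its truncation are classical. The new ingredient is Lemma A.1, which bounds the truncation error, without any uniform bound on degrees or weights, by a path sum whose expectation can be computed exactly.

Section 2 fixes notation and Section 3 describes the model. Section 4 contains the main results and Section 5 applies them to filtering. Lemma A.1 is proved in the Appendix.

## 2. Definitions and Notation

### 2.1. Preliminaries

We write $A+y$ for $A\cup\{y\}$. The total variation norm of a signed measure is $\|\cdot\|$, and $d_{TV}(P,Q)=\frac12\|P-Q\|$. A sum $\sum^{\ne}$ runs over tuples of distinct elements.

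We use the marking and mapping theorems for Poisson processes, and the Mecke formula [12, Chapters 4 and 5]. The latter says that, for a Poisson process $\Pi$ with diffuse $\sigma$-finite intensity $\nu$ and measurable $F\ge0$,

$$
E\sum^{\ne}_{B_1,\dots,B_n\in\Pi}F(B_1,\dots,B_n,\Pi\setminus\{B_1,\dots,B_n\})=\int E\,F(B_1,\dots,B_n,\Pi)\,d\nu^n .
$$

### 2.2. Continued Fractions

A *weighted graph* is a countable set $S$ with vertex weights $\Omega(y)\in(0,\infty)$ and symmetric edge weights $\omega(y,u)\ge0$ such that

$$
\sum_{u\ne y}\omega(y,u)/\Omega(u)<\infty\qquad\text{for all }y\in S. \tag{2.1}
$$

A *block* is a set of one or two vertices. Its weight is $w(\{y\})=\Omega(y)$ or $w(\{y,u\})=\omega(y,u)$, and the weight of a family of blocks is the product of their weights. Put $\Omega^A=\prod_{y\in A}\Omega(y)$. A *link* is a pair with $\omega>0$. A *path* of length $r$ is a sequence $(y_0,\dots,y_r)$ of distinct vertices in which consecutive ones are linked.

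For finite $A\subset S$ and $y\notin A$, consider the equations

$$
\varphi(y|A)=\Big(\Omega(y)+\sum_{u\notin A+y}\omega(y,u)\,\varphi(u|A+y)\Big)^{-1}. \tag{2.2}
$$

If $S$ is finite, let $Z(S)$ be the total weight of its partitions into blocks. Then $Z(S\setminus(A+y))/Z(S\setminus A)$ solves (2.2) [8].

The *convergents* are defined by $\varphi^{(0)}=0$ and

$$
\varphi^{(r)}(y|A)=\Big(\Omega(y)+\sum_{u\notin A+y}\omega(y,u)\,\varphi^{(r-1)}(u|A+y)\Big)^{-1}. \tag{2.3}
$$

By (2.1) they are positive for $r\geq1$. The right side of (2.2) is decreasing in $\varphi$, so every positive solution satisfies

$$
\varphi^{(0)}\le\varphi^{(2)}\le\dots\le\varphi\le\dots\le\varphi^{(3)}\le\varphi^{(1)}. \tag{2.4}
$$

Given such a solution, define the relative error

$$
\delta_r(y|A)=1-\frac{\min\{\varphi(y|A),\varphi^{(r)}(y|A)\}}{\max\{\varphi(y|A),\varphi^{(r)}(y|A)\}} .
$$

We omit $A$ from the notation when it is empty.

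A solution defines a probability law on the blocks that contain $y$ and avoid $A$:

$$
p(\{y\}|y,A)=\Omega(y)\varphi(y|A),\qquad p(\{y,u\}|y,A)=\omega(y,u)\varphi(y|A)\varphi(u|A+y).
$$

Replacing $\varphi(y|A)$ by $\varphi^{(r)}(y|A)$, and $\varphi(u|A+y)$ by $\varphi^{(r-1)}(u|A+y)$, gives another probability law $p^{(r)}$. These laws satisfy

$$
d_{TV}\big(p(\cdot|y,A),\,p^{(r)}(\cdot|y,A)\big)\le\delta_r(y|A). \tag{2.5}
$$

Indeed, by (2.4) they are the normalisations of two vectors $t\ge t'$ with sums $R\ge R'$. Both laws dominate $t'/R$, whose mass is $R'/R=1-\delta_r(y|A)$.

## 3. Problem Statement

Let $\mathcal X$ and $\mathcal Y$ be complete separable metric spaces. Let $\mathbf W$ and $\mathbf Z$ be independent Poisson processes on $\mathcal X$ and $\mathcal X^2$, with intensities $V_{\mathbf W}$ and $V_{\mathbf Z}$. The hidden GP process $\mathbf X$ consists of the points of $\mathbf W$ and both coordinates of every point of $\mathbf Z$. We seek the conditional law of $(\mathbf W,\mathbf Z)$, and hence of $\mathbf X$, given the observed process $\mathbf Y$. The intensities of $\mathbf X$ and $\mathbf Y$ are assumed finite on bounded sets, but may have infinite total mass.

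### 3.1. Observation Process Model

The model is that of [18]. Let $\lambda$ be a diffuse $\sigma$-finite measure on $\mathcal Y$. Independently of the others, a hidden point $x$ produces an observation in $dy$ with probability $l(y|x)\lambda(dy)$. It is detected with probability $p_D(x)=\int l(y|x)\lambda(dy)$ and missed with probability $q(x)=1-p_D(x)$. Independent Poisson clutter of density $v_{\mathbf K}$ is added to form $\mathbf Y$.

The *source* of an observation is a point of $\mathbf W$, a point of $\mathbf Z$, or the symbol $\partial$ for clutter. Define measures on the space $\{\partial\}\sqcup\mathcal X\sqcup\mathcal X^2$ of sources by

$$
\begin{aligned}
M_{\{y\}}&=v_{\mathbf K}(y)\delta_\partial+l(y|x)V_{\mathbf W}(dx)+\big[l(y|x_1)q(x_2)+q(x_1)l(y|x_2)\big]V_{\mathbf Z}(dx_1,dx_2),\\
M_{\{y,u\}}&=\big[l(y|x_1)l(u|x_2)+l(u|x_1)l(y|x_2)\big]V_{\mathbf Z}(dx_1,dx_2).
\end{aligned}
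$$

Let $\Omega(y)$ and $\omega(y,u)$ be their total masses. These are the quantities $\Omega_i[1,1]$ and $\omega_{i,j}[1]$ of [18]. For a block of positive finite weight put $\mu_B=M_B/w(B)$.

The intensity $V_{\mathbf Y}$ of $\mathbf Y$ has density

$$
v_{\mathbf Y}(y)=\Omega(y)+\int\omega(y,u)\lambda(du).
$$

We restrict $\lambda$ to the set $\{0<v_{\mathbf Y}<\infty\}$, which almost surely contains $\mathbf Y$. Our assumption is that, for some $b\in(0,1)$,

$$
\int\omega(y,u)\lambda(du)\le b\,v_{\mathbf Y}(y)\qquad\text{for all }y. \tag{3.1}
$$

In words, an observation at $y$ has a detected partner with prior probability at most $b$. We write $\varepsilon=1-b$, so that (3.1) reads $\Omega\ge\varepsilon v_{\mathbf Y}$.

*Condition (3.1) holds whenever $p_D\le b$.* Its left side equals

$$
\int\big[l(y|x_1)p_D(x_2)+p_D(x_1)l(y|x_2)\big]\,dV_{\mathbf Z},
$$

while $v_{\mathbf Y}(y)\ge\int[l(y|x_1)+l(y|x_2)]\,dV_{\mathbf Z}$. Clutter and single targets can only lower the admissible value of $b$.

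## 4. Posterior Characterisation

We first characterise the posterior and bound the error of the convergents. We then show that the rate cannot be improved.

### 4.1. Characterisation of the Posterior for a Gauss-Poisson Prior

Let $\Pi$ be the partition of $\mathbf Y$ in which two observations form a block when they come from the same point of $\mathbf Z$, and all other observations are singletons. We call $\Pi$ the *association*.

The marking argument of [18, Proposition 4.1] reduces the problem to finding the law of $\Pi$ given $\mathbf Y$. The Mecke formula shows that this law supplies a solution of (2.2), even when $\mathbf Y$ is infinite. It also gives the expectation of sums of products of that solution along paths. Lemma A.1 bounds $\delta_r$ by such a sum.

One more definition is needed. Fix a Borel linear order on $\mathcal Y$ and a Borel set $D$ with $V_{\mathbf Y}(D)<\infty$. Let $P_D$ be the law, given $\mathbf Y$, of the family of blocks of $\Pi$ that meet $D$. Let $P_D^{(r)}$ be the law of the blocks produced by the following procedure. Start with $A=\emptyset$. While $(\mathbf Y\cap D)\setminus A$ is not empty, take its first point $y$, draw a block from $p^{(r)}(\cdot|y,A)$, and add the points of that block to $A$.

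**Proposition 4.1.** *Assume (3.1), for instance $p_D\le b<1$.*

*(i) Almost surely $(\mathbf Y,\Omega,\omega)$ is a weighted graph on which (2.2) has exactly one positive solution $\varphi$, and $\varphi^{(r)}\to\varphi$ pointwise. For every family $C$ of disjoint blocks with union $\{y_1,\dots,y_n\}\subset\mathbf Y$,*

$$
P(C\subset\Pi\,|\,\mathbf Y)=w(C)\prod_{i=1}^n\varphi\big(y_i\,|\,\{y_1,\dots,y_{i-1}\}\big). \tag{4.1}
$$

*Given $\Pi$, the pair $(\mathbf W,\mathbf Z)$ is the superposition of the following independent parts: Poisson processes with intensities $qV_{\mathbf W}$ and $(q\otimes q)V_{\mathbf Z}$, and one source drawn from $\mu_B$ for each $B\in\Pi$, the value $\partial$ being discarded.*

*(ii) For every $r\ge1$ and every Borel set $D$ with $V_{\mathbf Y}(D)<\infty$,*

$$
E\sum_{y\in\mathbf Y\cap D}\delta_r(y)\le260\,b^r\,V_{\mathbf Y}(D). \tag{4.2}
$$

*(iii) For the same $r$ and $D$,*

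$$
E\,d_{TV}\big(P_D,P_D^{(r)}\big)\le260\,b^r\,V_{\mathbf Y}(D). \tag{4.3}
$$

If $V_{\mathbf Y}(\mathcal Y)<\infty$, we may take $D=\mathcal Y$ and attach sources as in (i). Then (4.3) bounds the error for the entire posterior law of $\mathbf X$.

*Proof. Step 1: the conditional law.* Mark each point of $\mathbf W$ and $\mathbf Z$ with the set of observations it produces, and add a marked point $(\partial,\{y\})$ for each clutter point $y$. The result is a Poisson process. Its points with empty mark are independent of the rest and have intensities $qV_{\mathbf W}$ and $(q\otimes q)V_{\mathbf Z}$.

The nonempty marks form $\Pi$. Thus $\Pi$ is Poisson. Its intensity is $\Omega\,d\lambda$ on singletons, and the image of $\frac12\omega\,d\lambda^2$ on unordered pairs. The blocks are almost surely disjoint because $\lambda$ is diffuse. Disintegrating the intensity with respect to the block shows that, given $\Pi$, the sources are independent with laws $\mu_B$. This proves the last assertion of (i). The rest of the proof uses only the Poisson process $\Pi$.

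Fix a regular conditional law of $\Pi$ given $\mathbf Y$. For finite $A\subset\mathbf Y$ put

$$
z(A)=P(\text{all points of }A\text{ are singletons of }\Pi\,|\,\mathbf Y)\,/\,\Omega^A .
$$

Let $\sigma$ be a partition of $\{1,\dots,n\}$ into sets of size at most two. For a tuple $\mathbf y=(y_1,\dots,y_n)$, let $\sigma(\mathbf y)$ be the corresponding family of blocks. The Mecke formula gives

$$
E\sum_{\mathbf y\in\mathbf Y^n}^{\ne}\mathbb I\{\sigma(\mathbf y)\subset\Pi\}\,F(\mathbf y,\mathbf Y\setminus\mathbf y)=\int w(\sigma(\mathbf y))\,E\,F(\mathbf y,\mathbf Y)\,\lambda^n(d\mathbf y), \tag{4.4}
$$

where the two orderings of each pair cancel the factor $\frac12$. Take for $\sigma$ the partition into singletons, and divide $F$ by $\Omega^{\mathbf y}$. This yields

$$
E\sum_{\mathbf y\in\mathbf Y^n}^{\ne}z(\mathbf y)\,F(\mathbf y,\mathbf Y\setminus\mathbf y)=\int E\,F(\mathbf y,\mathbf Y)\,\lambda^n(d\mathbf y). \tag{4.5}
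$$

Apply (4.5) to $w(\sigma(\mathbf y))F$ and compare with (4.4). Since $F\ge0$ is arbitrary, almost surely

$$
P(C\subset\Pi\,|\,\mathbf Y)=w(C)\,z(A) \tag{4.6}
$$

for all finite families $C$ of disjoint blocks in $\mathbf Y$, where $A$ is the union of $C$.

Split the event defining $z(A)$ according to the block of a point $y\notin A$. By (4.6),

$$
z(A)=\Omega(y)z(A+y)+\sum_{u\notin A+y}\omega(y,u)\,z(A+y+u). \tag{4.7}
$$

By definition $z(A+y+u)\le z(A+y)/\Omega(u)$. Hence $z(A+y)=0$ would force $z(A)=0$. As $z(\emptyset)=1$, every $z(A)$ is positive. Dividing (4.7) by $z(A+y)$ shows that

$$
\varphi(y|A)=z(A+y)/z(A)
$$

is a positive solution of (2.2). With this choice, (4.6) is (4.1).

To check (2.1), apply the Mecke formula to two distinct blocks:

$$
E\sum_{y\in\mathbf Y\cap D}\frac1{v_{\mathbf Y}(y)}\sum_{u\text{ in another block}}\frac{\omega(y,u)}{\Omega(u)}
=\int_D\!\int\omega(y,u)\frac{v_{\mathbf Y}(u)}{\Omega(u)}\lambda(du)\lambda(dy)\le\frac b\varepsilon V_{\mathbf Y}(D).
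$$

The partner of $y$, if there is one, adds a single almost surely finite term. So (2.1) holds almost surely.

*Step 2: the error of the convergents.* For a path $\gamma=(y_0,\dots,y_r)$ put

$$
J(\gamma)=\frac{\prod_{i=0}^{r-1}\omega(y_i,y_{i+1})}{\prod_{i=1}^{r-1}\Omega(y_i)},\qquad
N_r(y|A)=\sum_\gamma J(\gamma)\frac{z(A\cup\gamma)}{z(A)} .
$$

The sum is over the paths of length $r$ that start at $y$ and avoid $A$. Lemma A.1, applied to $\mathbf Y\setminus A$, gives

$$
\delta_r(y|A)\le2e^4b^r+e^5\varepsilon^{r-1}N_r(y|A). \tag{4.8}
$$

By (4.5),

$$
E\sum_{y\in\mathbf Y\cap D}N_r(y)=\int_{D\times\mathcal Y^r}J\,d\lambda^{r+1}\le(b/\varepsilon)^{r-1}\,b\,V_{\mathbf Y}(D). \tag{4.9}
$$

To obtain the inequality, integrate out $y_r,\dots,y_2$ using $\int\omega(y,u)\lambda(du)\le(b/\varepsilon)\Omega(y)$, and then integrate out $y_1$ using (3.1). Since $2e^4+e^5<260$, (4.8) and (4.9) prove (ii).

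Summing (4.9) over $r$ with weights $\varepsilon^{r-1}$ shows that, almost surely, $\varepsilon^{r-1}N_r(y)\to0$ for all $y\in\mathbf Y$. For $\gamma$ disjoint from $A$ we have $z(A\cup\gamma)\le z(\gamma)/\Omega^A$. Therefore

$$
N_r(y|A)\le\frac{N_r(y)}{\Omega^Az(A)},
$$

and (4.8) gives $\varphi^{(r)}(y|A)\to\varphi(y|A)$ for all $y$ and $A$. Uniqueness follows from (2.4). This completes (i).

*Step 3: the joint law.* Run the procedure that defines $P_D^{(r)}$, but at each step take the true block of $\Pi$. Consider a possible unfinished history $C$, that is, a list of the blocks drawn so far. Write $A_C$ for its union and $y_C$ for the next point to be treated.

Given $\mathbf Y$, the true run reaches $C$ exactly when $C\subset\Pi$. By (4.6), the next block then has law $p(\cdot|y_C,A_C)$. Couple the true and approximate runs optimally at each step until they disagree. By (2.5),

$$
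d_{TV}(P_D,P_D^{(r)})\le\sum_CP(C\subset\Pi|\mathbf Y)\,\delta_r(y_C|A_C). \tag{4.10}
$$

For fixed $y$, the events $\{C\subset\Pi\}$ with $y_C=y$ are disjoint, since a run treats $y$ at most once. For a path $\gamma$ avoiding $A_C$, (4.6) gives

$$
P(C\subset\Pi|\mathbf Y)\frac{z(A_C\cup\gamma)}{z(A_C)}
=\frac{P(C\subset\Pi\text{ and all points of }\gamma\text{ are singletons}\,|\,\mathbf Y)}{\Omega^\gamma}.
$$

Summed over the histories with $y_C=y$ that avoid $\gamma$, this is at most $z(\gamma)$. By (4.8), the right side of (4.10) is therefore at most

$$
\sum_{y\in\mathbf Y\cap D}\big(2e^4b^r+e^5\varepsilon^{r-1}N_r(y)\big).
$$

Now (4.9) proves (iii). □

Let $V_0$ be the measure on $\mathcal X\sqcup\mathcal X^2$ with components $qV_{\mathbf W}$ and $(q\otimes q)V_{\mathbf Z}$. Ignoring mass at $\partial$, put

$$
V^{(r)}=V_0+\sum_{y\in\mathbf Y}\sum_{B\ni y}\frac{p^{(r)}(B|y)}{|B|}\,\mu_B, \tag{4.11}
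$$

and denote its two components by $V^{(r)}_{\mathbf W}$ and $V^{(r)}_{\mathbf Z}$.

**Corollary 4.2.** *If (3.1) holds and $V_{\mathbf Y}(\mathcal Y)<\infty$, the posterior intensities satisfy*

$$
E\Big(\big\|V_{\mathbf W|\mathbf Y}-V_{\mathbf W}^{(r)}\big\|+\big\|V_{\mathbf Z|\mathbf Y}-V_{\mathbf Z}^{(r)}\big\|\Big)\le520\,b^r\,V_{\mathbf Y}(\mathcal Y).
$$

*Proof.* By Proposition 4.1(i), the exact intensities are given by (4.11) with $p$ in place of $p^{(r)}$. By (2.5) the difference has norm at most $2\sum_y\delta_r(y)$. Apply (4.2). □

Exact simulation for noisy point patterns was considered in [13]. The next result uses the standard device of sampling from increasing lower bounds, as in [4].

**Corollary 4.3.** *Under (3.1), an exact sample from $P_D$ can be drawn using only convergents of order at most $R$, where the random order $R$ satisfies $P(R>r)\le520\,b^rV_{\mathbf Y}(D)$ for even $r\ge2$. The probability is over both the data and the simulation.*

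*Proof.* For even $r$, let $p_r^-(\cdot|y,A)$ be obtained from $p(\cdot|y,A)$ by replacing every $\varphi$ with $\varphi^{(r)}$. These measures increase from $p_0^-=0$ to $p$. The mass of $p_r^-$ is

$$
\frac{\varphi^{(r)}(y|A)}{\varphi^{(r+1)}(y|A)}\ge1-\delta_r(y|A)-\delta_{r+1}(y|A).
$$

At each step of the procedure, draw $(r,B)$ with probability $p_r^-(B|y,A)-p_{r-2}^-(B|y,A)$, examining $r=2,4,\dots$ in turn. Then $B$ has the exact law. The probability that some step needs an order above $r$ is at most the expectation of the right side of (4.10) with $\delta_r+\delta_{r+1}$ in place of $\delta_r$. Step 3 bounds this by $520\,b^rV_{\mathbf Y}(D)$. □

### 4.2. Sharpness of the Rate

The convergents $\varphi^{(r)}(y)$ and $\varphi^{(r+1)}(y)$ depend only on the observations within $r$ links of $y$. By (2.4) they enclose $\varphi(y)$, whatever the other observations are. We now show that neither the rate in (4.2) nor this enclosure can be improved in general.

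**Proposition 4.4.** *For every $b\in(0,1)$ there is a sequence of models with $p_D\equiv b$, each with a bounded set $D$, such that for every $r\ge1$*

$$
\lim\frac{1}{V_{\mathbf Y}(D)}E\sum_{y\in\mathbf Y\cap D}\delta_r(y)\ \ge\ b^r .
$$

*Moreover, with probability tending to one, a typical observation $y\in D$ has the following property. By changing only observations more than $r$ links from $y$, one can bring $\varphi(y)$ arbitrarily close to either $\varphi^{(r)}(y)$ or $\varphi^{(r+1)}(y)$.*

*Proof.* Let $G$ be the $d$-regular tree and $\mathcal X=\mathcal Y=G\times[0,1]$. Let $\lambda$ be Lebesgue measure on each *cell* $\{g\}\times[0,1]$, and let $D$ be one cell. Put $\Lambda=\log d$ and $a=\Lambda/d$. We let $d\to\infty$.

There are no single targets and no clutter. The measure $V_{\mathbf Z}$ has density $a/(2bd)$ on ordered pairs of points in adjacent cells. A point is detected with probability $b$ and is then observed uniformly in its own cell. Thus $v_{\mathbf Y}=a$, $\Omega=\varepsilon a$, and $\omega=ba/d$ between adjacent cells.

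By the Mecke formula, the configuration seen from a typical $y\in D$ consists of the block of $y$ and an independent copy of $\Pi$. Reveal the blocks that meet $D$. With probability at least $1-a$, only the block of $y$ does so.

Now move outwards from $D$. For each occupied cell reached, reveal the remaining blocks that meet its child cells. These blocks put independent Poisson numbers of points, of mean $a(1-b/d)$, in the child cells. If the parent cell holds just one point, the only other point the child cells can contain is its partner.

Call a step a failure if some child cell holds two points, or if the number of points in the child cells differs from $\Lambda$ by more than $\Lambda^{2/3}$. By a union bound and Chernoff's inequality, a step fails with probability $O(\Lambda^2/d+e^{-c\Lambda^{1/3}})$ for some $c>0$. In the absence of failures, at most $(2\Lambda)^{k+1}$ steps are needed to reach a fixed depth $k$. So, with probability tending to one, the observations within $k$ links of $y$ form a tree whose vertices of depth less than $k$ all have $(1+o(1))\Lambda$ children.

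On this event, (2.3) gives $a\varphi^{(j)}(y)\to u_j$ for $j\le k$, where $u_0=0$ and $u_{j+1}=1/(\varepsilon+bu_j)$. Solving this recursion,

$$
u_j=\frac{1-(-b)^j}{1-(-b)^{j+1}} .
$$

Since $u_j\to1$ and $k$ is arbitrary, (2.4) shows that $a\varphi(y)\to1$ in probability. Hence $\delta_r(y)$ converges in probability to

$$
\frac{b^r(1+b)}{1+b^{r+1}}\quad(r\text{ even}),\qquad\frac{b^r(1+b)}{1+b^r}\quad(r\text{ odd}).
$$

Both values are at least $b^r$. Bounded convergence gives the first assertion.

For the second, suppose the exploration reaches depth $r$ without failure. Deleting all observations more than $r$ links from $y$ makes $\varphi(y)$ equal to $\varphi^{(r+1)}(y)$. Next insert $n$ observations in one child cell of each vertex of depth $r$. The value of the continued fraction at such a vertex becomes $(\Omega+n\omega/\Omega)^{-1}$, which tends to zero as $n\to\infty$. So $\varphi(y)\to\varphi^{(r)}(y)$. □

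In these models the error in the posterior probability that $y$ is a singleton tends to $\varepsilon|1-u_r|\ge(1-b)b^r$. The base $b$ is therefore also optimal for the association probabilities.

## 5. Application to Filtering

We apply the results to two filter updates. Each error bound concerns a single update, with data drawn from the predicted law. The enclosure (2.4) holds for arbitrary data.

### 5.1. The Gauss-Poisson Update

The filter of [18] alternates an exact prediction with a projection of the posterior onto GP laws. The projection needs only $V_{\mathbf W|\mathbf Y}$ and $V_{\mathbf Z|\mathbf Y}$ [18, Proposition 4.4].

**Algorithm 5.1.** *The input is a pair of predicted intensities, a finite observation set and an order $r$.*

*Weights: compute $\Omega$, $\omega$ and $\mu_B$ as in Section 3.1.*

*Update: evaluate the convergents by (2.3) and return the intensities (4.11).*

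For $r=1$ every observation is treated as a singleton, which is the $o(\beta)$ update of [18]. By Corollary 4.2, an expected error of at most $\alpha$ per observation is achieved as soon as

$$
r\ge\frac{\log(520/\alpha)}{\log(1/b)} .
$$

Once the links and weights are known, the work is proportional to the number of paths of length less than $r$. Suppose that $V_{\mathbf Y}\{u:\omega(y,u)>0\}\le\Lambda$ for all $y$. Then the expected number of paths of length $j$ is at most $(\Lambda+j)^jV_{\mathbf Y}(\mathcal Y)$.

To see this, recall that the factorial moment density $\rho(A)$ of the GP process $\mathbf Y$ is the total weight of the partitions of $A$ into blocks, with $v_{\mathbf Y}$ in place of $\Omega$ [15]. Hence

$$
\rho(A+u)\le\rho(A)\Big(v_{\mathbf Y}(u)+\sum_{y\in A}\frac{\omega(y,u)}{v_{\mathbf Y}(y)}\Big).
$$

The factor in parentheses integrates to at most $\Lambda+|A|$ over the points $u$ linked to the end of a path, and the claim follows by induction. For fixed $b$, $\Lambda$ and $\alpha$, the expected work is thus linear in the expected number of observations.

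A Poisson prior observed by two conditionally independent sensors is a special case of our model. Represent a target $x$ by the pair $((x,1),(x,2))$ and let $\mathcal Y$ be the disjoint union of the two sensor spaces. Proposition 4.1 then applies if both detection probabilities are at most $b<1$.

### 5.2. The Poisson Multi-Bernoulli Update

Now let the prior consist of a finite Poisson process $\mathbf W$ and finitely many independent tracks $i\in I$, and let the clutter be finite. Track $i$ is present in $dx$ with sub-probability $\pi_i(dx)$. On $I\sqcup\mathbf Y$ put

$$
\omega(i,y)=\int l(y|x)\pi_i(dx),\qquad d_i=\int\omega(i,y)\lambda(dy),\qquad\Omega(i)=1-d_i,
$$

and $\Omega(y)=v_{\mathbf K}(y)+\int l(y|x)V_{\mathbf W}(dx)$. There are no other links.

The posterior probability of an association is proportional to its weight [19]. Thus $p(\cdot|i)$ is the vector of marginal association probabilities of track $i$, which is often approximated by belief propagation [20].

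**Proposition 5.2.** *Suppose that, for some $\theta_1,\theta_2\in(0,\infty)$, we have $d_i\le\theta_1(1-d_i)$ for all $i$ and $\sum_i\omega(i,y)\le\theta_2\Omega(y)$ for all $y$. Define $b$ by $b/(1-b)=\sqrt{\theta_1\theta_2}$. Then, for every track $i$ and every odd $r$,*

$$
E\,d_{TV}\big(p(\cdot|i),\,p^{(r)}(\cdot|i)\big)\le260\,b^{r-1}.
$$

*Proof.* With $S=I\sqcup\mathbf Y$, put $z(A)=Z(S\setminus A)/Z(S)$. As before, $\Omega^Az(A)$ is the posterior probability that all vertices of $A$ are singletons.

Under the model, the tracks are singletons independently, with probabilities $\Omega(i)$. The singleton observations form an independent Poisson process of density $\Omega$. By the Mecke formula, $E\,N_r(i)$ is therefore obtained from $J(\gamma)$ by summing over the distinct tracks on $\gamma$ and integrating over the observations on $\gamma$.

Half of the $r-1$ interior vertices are tracks and half are observations. Working backwards from the end of the path gives

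$$
E\,N_r(i)\le d_i(\theta_1\theta_2)^{(r-1)/2}\le(b/\varepsilon)^{r-1}.
$$

Apply Lemma A.1 and (2.5). □

## 6. Conclusion

For a GP prior with detection probability at most $b<1$, the posterior is given by a continued fraction whose $r$th convergent has worst-case expected relative error between $b^r$ and $260\,b^r$ per observation. This extends the characterisation of [18] to infinite processes. It also replaces the two small-$\beta$ approximations there by a sequence that converges for every $\beta<1$, uniformly in the scene. We have not treated clusters of more than two points, or the accumulation of projection errors over time.

## Appendix A. The Truncation Inequality

The error $\delta_r$ is a sum over paths of products involving both the solution and the convergents. Paths with a light initial segment, in a sense defined below, contribute $O(b^r)$ in total. On every other path we show that the product of the convergents, suitably scaled, is bounded.

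**Lemma A.1.** *Let $\varphi$ be a positive solution of (2.2) on a weighted graph. Let $b\in(0,1)$ be arbitrary and put $\varepsilon=1-b$. For every vertex $y$ and every $r\ge1$,*

$$
\delta_r(y)\le2e^4b^r+e^5\varepsilon^{r-1}\sum_\gamma J(\gamma)\prod_{i=0}^r\varphi\big(y_i\,|\,\{y_0,\dots,y_{i-1}\}\big),
$$

*where the sum is over the paths $\gamma=(y_0,\dots,y_r)$ with $y_0=y$.*

*Proof.* Put $\tau=e^4b^r$. Since $\delta_r\le1$, we may assume $\tau<1$. All paths below start at $y$ and have length at most $r$. Along such a path write $\Omega_i=\Omega(y_i)$, $\omega_i=\omega(y_i,y_{i+1})$ and

$$
\xi_i=\varphi(y_i|\{y_0,\dots,y_{i-1}\}),\qquad\xi_i'=\varphi^{(r-i)}(y_i|\{y_0,\dots,y_{i-1}\}).
$$

All these numbers are positive, except that $\xi_r'=0$. For either family $\eta\in\{\xi,\xi'\}$ and $i<r$,

$$
\sum_{y_{i+1}}\omega_i\eta_i\eta_{i+1}=1-\Omega_i\eta_i, \tag{A.1}
$$

where the sum is over the one-step extensions of $(y_0,\dots,y_i)$.

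*Step 1: a path expansion.* Call $\xi$ the *upper family at $i$* if $r-i$ is even, and call $\xi'$ the upper family at $i$ otherwise. Let $h_i$ be the value at $i$ of the upper family, and $g_i$ the value of the other one. By (2.4), $g_i\le h_i$. Subtracting the recursions for $1/g_i$ and $1/h_i$ gives

$$
1-\frac{g_i}{h_i}=\sum_{y_{i+1}}\omega_ig_ih_{i+1}\Big(1-\frac{g_{i+1}}{h_{i+1}}\Big).
$$

Since $g_r=0$, it follows that

$$
\delta_r(y)=\sum_{\gamma\text{ of length }r}T_r,\qquad\text{where}\quad T_j=\prod_{i=0}^{j-1}\omega_ig_ih_{i+1}. \tag{A.2}
$$

The values $g_i$ and $h_{i+1}$ belong to the same family. By (A.1), the sum of $T_r$ over the extensions of a given path of length $j$ is therefore at most $T_j$.

*Step 2: light paths.* For $\eta\in\{\xi,\xi'\}$ and $1\le j\le r-1$, put

$$
s_j^\eta=\prod_{i=1}^j(1-\Omega_i\eta_i),\qquad Q_j^\eta=\frac{1}{s^\eta_{j-1}}\prod_{i=0}^{j-1}\omega_i\eta_i\eta_{i+1},
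$$

with $s_0^\eta=1$. The denominator is positive, because $1-\Omega_i\eta_i\ge\omega_i\eta_i\eta_{i+1}>0$ for $i\le j-1$.

By (A.1), the sum of $Q_1^\eta$ over all paths of length one is at most 1, and the sum of $Q_{j+1}^\eta$ over the extensions of a path is at most $Q_j^\eta$. Consequently $Q^\eta$ has total mass at most 1 on any set of paths in which no path is an initial segment of another.

Call a path of length $j\in\{1,\dots,r-1\}$ *light* if

$$
T_j\le\tau\max\{Q_j^\xi,Q_j^{\xi'}\}.
$$

Group the paths of length $r$ that have a light initial segment according to the shortest such segment. By Step 1 and the preceding paragraph, they contribute at most $2\tau$ to (A.2).

*Step 3: the other paths.* Fix a path of length $r$ with no light initial segment. For $0\le j\le r-1$, let $\eta$ be the upper family at $j$ and put

$$
H_j=\prod_{i=1}^j\frac{\Omega_i\eta_i}{\varepsilon},\qquad s_j=s_j^\eta .
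$$

The family used in these definitions alternates with $j$. We claim that

$$
H_{r-1}\le e^5. \tag{A.3}
$$

The proof uses three inequalities.

First, for $m\in[0,1]$, the weighted arithmetic-geometric mean inequality gives

$$
(m/\varepsilon)^\varepsilon\big((1-m)/b\big)^b\le m+(1-m)=1 .
$$

Taking $m=\Omega_i\eta_i$ and multiplying over $i$, we obtain

$$
H_j\le(b^j/s_j)^{b/\varepsilon}\qquad\text{whenever }s_j>0. \tag{A.4}
$$

Second, since $\Omega_i\eta_i\le1$,

$$
H_j\le\varepsilon^{-2}H_{j-2},\qquad2\le j\le r-1. \tag{A.5}
$$

Third, let $2\le j\le r-1$. Let $\eta$ be the upper family at $j$ and $\bar\eta$ the other family. The initial segment of length $j$ is not light, so

$$
\tau<\frac{T_j}{Q_j^\eta}=\frac{g_0}{\eta_0}\,s_{j-1}^\eta\prod_{i=1}^{j-1}\frac{\bar\eta_i}{\eta_i}
\le\frac{H_{j-1}}{H_j}\cdot\frac{s_{j-1}^\eta\,\Omega_j\eta_j}{\varepsilon}.
$$

Also $s_{j-1}^\eta\Omega_j\eta_j=s_{j-1}^\eta-s_j^\eta\le s_{j-2}-s_j$. Hence

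$$
\frac{H_j}{H_{j-1}}\le\frac{s_{j-2}-s_j}{\varepsilon\tau}. \tag{A.6}
$$

We now prove (A.3). If $r=1$, then $H_0=1$. If $r=2$, then $\tau<1$ forces $b<e^{-2}$, so $H_1\le1/\varepsilon<2$.

Let $r\ge3$. Let $t$ be the largest index in $\{0,\dots,r-3\}$ with $s_t\ge\tau$. It exists because $s_0=1$. Put $n=r-3-t$. By (A.4), (A.5) and the inequality $b\log(1/b)\le\varepsilon$,

$$
H_{t+2}\le\varepsilon^{-2}\big(e^{-4}b^{-(n+3)}\big)^{b/\varepsilon}\le\varepsilon^{-2}\exp\big(n+3-4b/\varepsilon\big). \tag{A.7}
$$

Apply (A.6) to the $n$ indices $j=t+3,\dots,r-1$. The sum of the numerators telescopes. It is at most $s_{t+1}$ if $n=1$, and at most $s_{t+1}+s_{t+2}$ if $n\ge2$. In both cases it is at most $2\tau$, by the choice of $t$. The arithmetic-geometric mean inequality then gives

$$
\frac{H_{r-1}}{H_{t+2}}\le\Big(\frac{2}{\varepsilon n}\Big)^n\le\exp\big(2/\varepsilon-n\big),
$$

where the last step uses $u\le e^{u-1}$. The final bound also holds when $n=0$. Combining it with (A.7),

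$$
H_{r-1}\le\varepsilon^{-2}\exp\Big(3+\frac{2-4b}{\varepsilon}\Big)=e^7\big(\varepsilon^{-1}e^{-1/\varepsilon}\big)^2\le e^5 .
$$

This proves (A.3).

*Step 4: conclusion.* The upper family at $r-1$ is $\xi'$. Moreover $g_0\le\xi_0$ and $h_r=\xi_r$. For a path as in Step 3, therefore,

$$
T_r=\Big(\prod_{i=0}^{r-1}\omega_i\Big)\,g_0\,\Big(\prod_{i=1}^{r-1}\xi_i\xi_i'\Big)\,\xi_r
\le\varepsilon^{r-1}H_{r-1}\,J(\gamma)\prod_{i=0}^r\xi_i
\le e^5\varepsilon^{r-1}J(\gamma)\prod_{i=0}^r\xi_i .
$$

Summing over these paths and adding the contribution $2\tau$ from Step 2 proves the lemma. □
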